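# A short proof of the deviation bounds for sufficient variable screening with high-dimensional controls

Claude

*Autonomous unpublished manuscript*

**Abstract:** The screening procedure of Ke (2023) rests on four dimension-free deviation bounds for reproducing-kernel $R^2$ and partial $R^2$ statistics. In this paper, we obtain the four bounds together from the bounded differences inequality and a second-moment calculation, without U-statistics or uniform density estimation. The argument also removes the polynomial prefactors and improves the dependence on the number of classes. Read literally, the published theorem is false, so its quantifiers must be made precise. For nonnegative smoothing kernels, we prove it under the original conditions for each fixed distribution, each tolerance in $(0,1]$ and all large samples. Under a uniform version of the conditions, we prove it in growing dimension for every sample size and all tolerances down to the order of the squared bandwidth, which is sharp. Sure screening and rank consistency follow.

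**MSC2020 subject classifications:** Primary 62G08; secondary 60E15, 62H20.

**Keywords and phrases:** Bounded differences, conditional mean embedding, Nadaraya–Watson estimator, sure screening.

## 1. Introduction

Since Fan and Lv (2008), screening procedures have usually been justified by an exponential bound for the estimated utility of one predictor, followed by a union bound over the predictors. Such a bound is harder to obtain when the utility measures conditional dependence, because its estimator then involves smoothing. Ke (2023) proposed two utilities, built on the measure of Ke and Yin (2020), that smooth over at most two variables however many controls are present. Theorem 1 of that paper gives their deviation bounds, and its other two theorems are consequences.

The only proof we know is the original one. It has four parts, according to the utility and the type of response, and it combines U-statistics of order up to five, control of a density estimate at every observation, and union bounds over classes. It discards bias terms by taking $n$ large for a fixed tolerance. Its steps (R1) and (R2) also apply Hoeffding's inequality with a bandwidth-free constant to summands whose range grows as the bandwidth shrinks, so the stated exponent needs a different justification.

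Related estimators have been studied by several authors. Doksum and Samarov (1995) treated the nonparametric $R^2$ of a scalar response. Huang, Deb and Sen (2022) studied the same population partial $R^2$ as Ke and proved concentration for a graph-based estimator; see also Chatterjee, Niu and Bhattacharya (2026). These results do not cover Ke's statistics.

Our tools come from the $L_1$ theory of smoothing. Bandwidth-free concentration through bounded differences is described by Devroye (1991), and the covering argument we adapt is that of Devroye and Krzyżak (1989). Consistency without continuity assumptions goes back to Devroye and Wagner (1980). We also use a penalized form of the extension formula of McShane (1934), which Combes (2015) combined with McDiarmid's inequality.

In this paper, we write all the estimators in terms of a single residual sum of squares and analyze it once. This has three advantages. Firstly, continuous and categorical responses, and marginal and conditional utilities, need no separate arguments. Secondly, the exponential rate comes from a deterministic fact: one observation has bounded total influence on the fitted values, apart from a few whose number matters only in expectation. Thirdly, the smoothing bias is explicit, which shows for which tolerances the bounds are true.

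Section 2 states the results, Section 3 shows by examples why the published statement must be qualified, and Section 4 concludes. The theorems are proved in the appendix, which uses no result from Ke (2023).

## 2. Deviation bounds and variable screening

### 2.1. Kernel-based sums of squares

Let $Y$ be the response, $X_1,\dots,X_p$ the predictors and $\mathbf W\in\mathbb R^{p_0}$ the controls, and put $\mathbf Z_j=(\mathbf X_{-j},\mathbf W)$. We observe $n$ independent copies. The reproducing kernels $K$ and $\widetilde K$ are bounded and Borel, with separable Hilbert spaces. Rescaling does not change the utilities, so we take the bound to be one.

Consider the regression of a random element $\xi$ of the unit ball of a separable Hilbert space on a variable $V\in\mathbb R^q\times\{1,\dots,L\}$, where $q\in\{0,1,2\}$. For a univariate smoothing kernel $g$ and a bandwidth $h$, put $G(t)=\prod_{k\le q}g(t_k)$ and
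$$\omega\big((x,l),(x',l')\big)=G\big((x-x')/h\big)\,\mathbf 1\{l=l'\}.$$
The empty product is one. Define
$$m(v)=E(\xi\mid V=v),\qquad D_i=\sum_{k=1}^n\omega(V_i,V_k),\qquad \widehat m_i=\frac1{D_i}\sum_{k=1}^n\omega(V_i,V_k)\,\xi_k,$$
with $\widehat m_i=0$ if $D_i=0$. The population and sample error sums of squares are
$$\sigma=E\|\xi\|^2-E\|m(V)\|^2,\qquad T=T(V)=\frac1n\sum_{i=1}^n\big(\|\xi_i\|^2-\|\widehat m_i\|^2\big).$$

Each utility compares a reduced regression, indexed by 0, with a full one, indexed by 1.

| Utility | $\xi$ | Reduced $V$ | Full $V$ |
|---|---|---|---|
| Marginal, $w_j^M$ | $K(\cdot,X_j)$ | constant | $Y$ |
| Conditional, $w_j^C$ | $\widetilde K(\cdot,\mathbf Z_j)$ | $X_j$ | $(X_j,Y)$ |

A categorical $Y$ serves as the label, and a continuous $Y$ as a coordinate, with $L=1$. The bandwidth is $h$ when $q=1$ and $\tilde h$ when $q=2$. In all cases $0\le\sigma_1\le\sigma_0$ and
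$$w=1-\sigma_1/\sigma_0,\qquad \widehat w=1-T_1/T_0, \tag{2.1}$$
with $\widehat w=0$ if $T_0=0$.

These are Ke's estimators. Expanding the squared norms shows that the sample regression sum of squares in that paper is $T(\varnothing)-T(V)$, where $\varnothing$ denotes the constant regressor. For categorical $Y$, its weighted within-class sum is $T(Y)-T(X_j,Y)$. For either type of response, its extra sum of squares therefore telescopes to $T(X_j)-T(X_j,Y)$.

### 2.2. Conditions and deviation bounds

Ke's conditions are as follows. Statements about a density refer to its support.

- **(C1)** $K$ and $\widetilde K$ are characteristic and bounded.
- **(C2)** $\int g=1$, $\int ug(u)\,du=0$ and $\sup_u(1+u^4)|g(u)|<\infty$.
- **(C3)** Both bandwidths tend to zero, while $nh^2\to\infty$ and $n\tilde h^4\to\infty$.
- **(C4)** Each $X_j$ has a density bounded away from zero. The densities of $X_j$, of $(\mathbf X,\mathbf W)$ and of $\mathbf Z_j\mid X_j$ have bounded derivatives in $x_j$.
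- **(C5)** $Y$ has $L=O(n^\kappa)$ classes, each of probability at least $2c_0/L$.
- **(C6)** $Y$ and $(X_j,Y)$ have densities bounded away from zero. These densities and that of $X_j\mid Y$ have bounded derivatives in $y$. Those of $(\mathbf X,\mathbf W,Y)$ and $\mathbf Z_j\mid(X_j,Y)$ have bounded derivatives in $(x_j,y)$.

Under (C1)–(C4) and either (C5) or (C6), Ke's Theorem 1 bounds $P(|\widehat w-w|>\epsilon)$ by
$$
\begin{array}{lll}
 & \text{marginal} & \text{conditional}\\
\text{categorical } Y: & 2L\,e^{-a_1n\epsilon^2/L^3}, & 2Ln\,e^{-a_2n\epsilon^2/L^3},\\
\text{continuous } Y: & 2n\,e^{-a_3n\epsilon^2}, & 2n\,e^{-a_4n\epsilon^2}.
\end{array}\tag{2.2}
$$

If the distribution changes with $n$, one must say what is uniform. We use the following, with one constant $M\ge1$ for all $n$, all $j$ and all regressions in the table.

- **(U1)** $\sigma_0\ge1/M$.
- **(U2)** If $q\ge1$, then given each label $l$, the continuous part of $V$ has a density supported on a box with side lengths in $[1/M,M]$. On this box the density takes values in $[1/M,M]$, and both the density and $m(\cdot,l)$ are $M$-Lipschitz.

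These are not printed in Ke (2023), but they make explicit the uniformity on which its proof draws. That proof divides by $\sigma_0$, integrates Taylor remainders of conditional densities, and applies its continuous-variable bound within every class. The condition on $m$ holds if the conditional density of the embedded variable satisfies $\int|\nabla_x f(u\mid x,l)|\,du\le M$. Put $h_*=\max(h,\tilde h)$, or $h_*=h$ for categorical $Y$.

**Theorem 1.** *Assume (C1)–(C3) with $g\ge0$, and let $w$ be any $w_j^M$ or $w_j^C$.*

*(i) Let the distribution and the reproducing kernels be fixed, and assume (C4) and either (C5) or (C6). There is $a>0$ such that, for every $\epsilon\in(0,1]$ and all $n\ge n_0(\epsilon)$,*
$$P(|\widehat w-w|>\epsilon)\le2\exp(-an\epsilon^2).$$

*(ii) Let the distribution, the reproducing kernels, $p$, $p_0$ and $L$ vary with $n$, subject to (U1) and (U2). There are $a,C_0>0$, depending only on $M$, $g$ and the bandwidth sequences, such that for all $n$ and all $\epsilon\in[C_0h_*^2,1]$,*
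$$P(|\widehat w-w|>\epsilon)\le2\exp(-an\epsilon^2/L^2).$$
*For the marginal utility with categorical $Y$, this holds for all $\epsilon>0$ and (U2) is not needed.*

*(iii) If, in (ii), $nh_*^4=O(\log n)$, then the four bounds (2.2) hold for all $n$ and all $\epsilon\in(0,1]$.*

The bounds in (i) and (ii) imply those in (2.2). The condition in (iii) is compatible with (C3), for instance when $h=\tilde h\asymp(\log n/n)^{1/4}$. Since $0\le w\le1$, tolerances above one play no role in screening, and the original proof also works with $\epsilon<1$.

### 2.3. The screening procedure

Let $\mathcal A$ be the active set and $s=|\mathcal A|$. Let $\mathcal A_M$ consist of those $j\in\mathcal A$ for which $X_j$ and $Y$ are dependent, and put $\mathcal A_C=\mathcal A\setminus\mathcal A_M$. Ke's procedure selects
$$\widehat{\mathcal A}=\{j:\widehat w_j^M\ge c_1n^{-\gamma_1}\ \text{or}\ \widehat w_j^C\ge c_2n^{-\gamma_2}\}.$$
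Write $\operatorname{gap}(w^M)=\min_{j\in\mathcal A_M}w_j^M-\max_{j\notin\mathcal A_M}w_j^M$, and define $\operatorname{gap}(w^C)$ likewise with $\mathcal A_C$. The signal conditions, with $c_i>0$ and $\gamma_i\in[0,1/2)$, are:

- **(C7)** $w_j^M\ge2c_1n^{-\gamma_1}$ on $\mathcal A_M$, and $w_j^C\ge2c_2n^{-\gamma_2}$ on $\mathcal A_C$.
- **(C8)** $\operatorname{gap}(w^M)\ge2c_3n^{-\gamma_3}$ and $\operatorname{gap}(w^C)\ge2c_4n^{-\gamma_4}$.

Both results below assume the setting of Theorem 1(ii) and $L=O(n^\kappa)$, with $\kappa=0$ for continuous $Y$.

**Theorem 2 (Sure screening).** *Let $\gamma=\max(\gamma_1,\gamma_2)$. If (C7) holds and $h_*^2=o(n^{-\gamma})$, then for some $b>0$ and all large $n$,*
$$P(\mathcal A\subset\widehat{\mathcal A})\ge1-2s\exp(-bn^{1-2\gamma-2\kappa}).$$

**Theorem 3 (Rank consistency).** *Let $\tilde\gamma=\max(\gamma_3,\gamma_4)<1/2-\kappa$. If (C8) holds, $h_*^2=o(n^{-\tilde\gamma})$ and $\log p=o(n^{1-2\tilde\gamma-2\kappa})$, then almost surely, for all large $n$,*
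$$\operatorname{gap}(\widehat w^M)\ge c_3n^{-\gamma_3}\quad\text{and}\quad\operatorname{gap}(\widehat w^C)\ge c_4n^{-\gamma_4}.$$

The bandwidths of Theorem 1(iii) meet these requirements for every exponent below $1/2$. Theorem 3 asserts eventual positivity rather than a positive lower limit because (C8) allows the population gaps to vanish.

## 3. Examples

The following examples satisfy the printed conditions and violate (2.2). Unless stated otherwise, $p=p_0=1$, the reproducing kernels are Gaussian, $g$ is uniform on $[-1/2,1/2]$, and $h=\tilde h=n^{-1/5}$. In Examples 1 and 2, inequality (A.3) and Lemma 3(ii) give
$$T=E\|\xi\|^2-E\|m_h(V)\|^2+O_P(n^{-1/2}), \tag{3.1}$$
where $m_h(v)=E\{\omega(v,V)\xi\}/E\omega(v,V)$.

**Example 1 (Small tolerances).** Let $(X_1,Y)$ have density $1+\psi(y)(2x-1)$ on $[0,1]^2$, and let $W$ be an independent uniform variable. Here $\psi\ne0$ is smooth and supported in $[1/4,3/4]$, with $|\psi|\le1/2$ and $\int\psi=0$.

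For the marginal utility, $m=\mu_0+\psi\mu_1$ with $\mu_1\ne0$. When $h<1/4$, also $m_h=\mu_0+\psi_h\mu_1$, where $\psi_h(y)=\int g(t)\psi(y-ht)\,dt$. Hence, for a constant $\theta>0$ not depending on $\psi$,
$$w_1^M=\theta\|\psi\|_2^2,\qquad \widehat w_1^M=\theta\|\psi_h\|_2^2+O_P(n^{-1/2}).$$

(a) For fixed $\psi$, Plancherel's identity gives $\|\psi\|_2^2-\|\psi_h\|_2^2\sim h^2\|\psi'\|_2^2/12$. If $\epsilon$ is a small multiple of $h^2$, the deviation probability tends to one while its bound in (2.2) tends to zero. The same happens for any $h\to0$ with $nh^4/\log n\to\infty$.

(b) Take $\psi(y)=h\chi(y)\sin\{2\pi(y-1/2)/h\}$, with $\chi$ a smooth bump symmetric about $1/2$. Then (U1) and (U2) hold and $w_1^M\asymp n^{-2/5}$, so (C7) holds with $\gamma_1=2/5$. However, $\psi_h=O(h^2)$ because the sine averages to zero over each window, so $\widehat w_1^M=O_P(n^{-1/2})$. Independence of $W$ gives $\widehat w_1^C=O_P(n^{-1/2})$. The active predictor is thus discarded with probability tending to one, and sure screening itself needs a bandwidth restriction.

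**Example 2 (No smoothness within classes).** Let $X_1$ and $W$ be independent and uniform on $[0,1]$ and $[-1,1]$, and let $Y=\operatorname{sign}\{W\sin(2\pi X_1/h)\}$. Conditions (C4) and (C5) hold with constants free of $n$, and $Y$ is independent of $X_1$.

Let $\mu_\pm$ be the mean embeddings of $W$ given its sign. Then $w_1^C=\|\mu_+-\mu_-\|^2/(4\sigma_0)$ is a positive constant. But $m_h=(\mu_++\mu_-)/2$ except within $h/2$ of the boundary, so $\widehat w_1^C\to0$ in probability. For varying distributions, (2.2) can therefore fail even at fixed $\epsilon$.

**Example 3 (Signed smoothing kernels).** Let all three variables be independent and uniform on $[0,1]$. Take $g=2$ on $|u|\le1/2$, $g=-1$ on $1/2<|u|\le1$, and $g=0$ elsewhere. Put $k=\lceil nh\rceil$ and fix a small $\eta>0$. Consider the event that $Y_1\in[1/4,3/4]$ and:

- the first $k$ observations have $|Y_i-Y_1|\le h/2$ and predictor in $[0,\eta]$;
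- the next $2k-1$ have $h/2<|Y_i-Y_1|\le h$ and predictor in $[1-\eta,1]$;
- all others have $|Y_i-Y_1|>h$.

Its probability is at least $\frac12(\eta h)^{3k}(1-2h)^n=e^{-o(n)}$. On it, $D_1=1$ and $\|\widehat m_1\|\ge ck$ for some $c>0$, so $\widehat w_1^M\ge c^2k^2/n-1\to\infty$. This contradicts (2.2) at every fixed $\epsilon$.

**Example 4 (Unbounded tolerances).** Use the distribution of Example 3 with uniform $g$ and $\tilde h=2h$, and fix $n\ge3$. Consider the event that all responses lie in $[0,h]$, the first observation has $(X_1,W)\in[0,h/8]\times[0,\eta]$, and all others have $(X_1,W)\in[3h/4,h]\times[1-\eta,1]$. Its probability is proportional to $\eta^n$.

On this event, for $\eta\le1/4$, the conditional utility almost surely has $0<T_0\le C\eta^2$, while $T_1$ stays bounded away from zero. Thus $\widehat w_1^C$ has at least a polynomial tail, and (2.2) fails as $\epsilon\to\infty$.

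## 4. Discussion

The fluctuations of the kernel sums of squares are controlled at the scale $n^{-1/2}$ by a covering argument. The controls enter this argument only through $\|\xi\|\le1$, which explains why their dimension is irrelevant. Smoothness is needed only to give a rate for the bias.

We have not proved (2.2) for all $n$ and $\epsilon$ under the printed conditions alone, and Section 3 shows that this cannot be done. We do not claim that every clause of (U1) and (U2) is necessary. Inequality (A.3) holds whenever $V$ has a density, so other uniform assumptions can be accommodated by bounding its two deterministic terms.

## Appendix A: Main proofs

### A.1. Proof of Theorem 1

The only concentration result we cite is that of McDiarmid (1989). If $F$ is a function of $n$ independent variables that changes by at most $c/n$ when one of them is replaced, then
$$P(F-EF\ge t)\le\exp(-2nt^2/c^2),\qquad t>0.$$

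Consider one regression as in Section 2.1. Since $g\ge0$, we have $\|\widehat m_i\|\le1$. For each label, divide $\mathbb R^q$ into a grid of cubes of side $h$, called cells. When $q=0$, each label is one cell. Let $N_i$ be the number of observations in the cell of $V_i$.

Fix $\delta\in(0,1/2]$. Call the index $i$ *light* if $D_i<\delta N_i$, and let $B$ be the fraction of light indices. The numbers $1/N_i$ sum to one over each occupied cell. Hence, for every point $v$,
$$\sum_{i=1}^n\frac{\omega(V_i,v)}{N_i}\le\sum_{\text{cells }I}\ \sup_{u\in I}\omega(u,v)\le\rho, \tag{A.1}$$
where $\rho<\infty$ depends only on $g$, by the decay in (C2).

**Lemma 1.** *With $c=2+8\rho/\delta$, for all $t>0$,*
$$P(|T-ET|>EB+t)\le2\exp(-2nt^2/c^2).$$

*Proof.* Let two samples $z,z'$ differ on the index set $J$, and put $d(z,z')=|J|/n$. For $i\notin J$, subtract the identity $\sum_k\omega(V_i,V_k')(\xi_k'-\widehat m_i')=0$ to get
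$$D_i(\widehat m_i-\widehat m_i')=\sum_{k\in J}\big\{\omega(V_i,V_k)(\xi_k-\widehat m_i')-\omega(V_i,V_k')(\xi_k'-\widehat m_i')\big\}.$$
If such an $i$ is not light in $z$, it follows that
$$\big|\|\widehat m_i\|^2-\|\widehat m_i'\|^2\big|\le\frac4{\delta N_i}\sum_{k\in J}\{\omega(V_i,V_k)+\omega(V_i,V_k')\}.$$
By (A.1), these changes total at most $8\rho|J|/\delta$. Any other summand of $nT$ changes by at most 2 if $i\in J$, and by at most 1 if $i\notin J$ is light. Therefore
$$|T(z)-T(z')|\le B(z)+c\,d(z,z').$$

Define $F(z')=\inf_z\{T(z)+B(z)+c\,d(z,z')\}$. Then $T\le F\le T+B$, and replacing one observation changes $F$ by at most $c/n$. (The sets $\{F<u\}$ are projections of Borel sets, so $F$ is universally measurable.) McDiarmid's inequality for $F$ gives the upper tail. The same argument for $-T$ gives the lower tail. ∎

Now let $V$ have density $f$ with respect to Lebesgue measure times counting measure, and put $r=mf$. Let $\bar f$ be the cellwise average of $f$, and set
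$$f_h(x,l)=\int G(t)f(x-ht,l)\,dt.$$
Define $r_h$ likewise, so that $m_h=r_h/f_h$, with $0/0=0$. Finally, put
$$\lambda(v)=nE\omega(v,V)=nh^qf_h(v),\qquad\beta=E\|m(V)\|^2-E\|m_h(V)\|^2.$$

**Lemma 2.** *For a constant $C$ depending only on $g$,*
$$|ET-\sigma-\beta|+EB\le\Gamma:=C\,E\frac1{1+\lambda(V)}+P\{f_h(V)<2\delta\bar f(V)\}.$$

*Proof.* By symmetry, $ET-\sigma-\beta=E\|m_h(V_1)\|^2-E\|\widehat m_1\|^2$ and $EB=P(1\text{ is light})$. Condition on $V_1=v$. Both conditional quantities are at most one in absolute value, so we may suppose $\lambda=\lambda(v)\ge1$.

Put $\Delta=\widehat m_1-m_h(v)$ and
$$A=D_1\Delta=\sum_k\omega(v,V_k)\{\xi_k-m_h(v)\}.$$
The terms of $A$ are bounded and independent. Those with $k\ge2$ are centered, and $E\omega(v,V_k)^2\le C\lambda/n$ for these $k$. Thus
$$\|EA\|+|ED_1-\lambda|\le C,\qquad E\|A\|^2+E(D_1-\lambda)^2\le C\lambda.$$

We use the identity
$$\lambda\Delta=A+(\lambda-D_1)\Delta \tag{A.2}$$
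twice. Since $\|\Delta\|\le2$, it gives $E\|\Delta\|^2\le C/\lambda$. Taking expectations in (A.2) and applying Cauchy–Schwarz then gives $\|E\Delta\|\le C/\lambda$. Hence
$$\big|E\|\widehat m_1\|^2-\|m_h(v)\|^2\big|\le2\|E\Delta\|+E\|\Delta\|^2\le C/\lambda.$$

If $f_h(v)\ge2\delta\bar f(v)$, then $N_1-1$ is binomial with mean at most $\lambda/(2\delta)$. So $D_1-\delta N_1$ has mean at least $\lambda/2-C$ and variance at most $C\lambda$. By Chebyshev's inequality, it is negative with probability at most $C/\lambda$. Integrating over $v$ completes the proof. ∎

Lemmas 1 and 2 give
$$P(|T-\sigma-\beta|>\Gamma+t)\le2\exp(-2nt^2/c^2). \tag{A.3}$$
It remains to bound the deterministic quantities $\beta$ and $\Gamma$. If $q=0$, then $f_h=\bar f=f$ and $m_h=m$, so $\beta=0$ and $\Gamma\le CL/n$.

**Lemma 3.** *Let $q\ge1$.*

*(i) For a fixed distribution and $\delta=1/4$, we have $|\beta|+\Gamma\to0$ as $h\to0$ and $nh^q\to\infty$.*

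*(ii) Under (U2), there are $\delta,h_0,C>0$, depending only on $M$ and $g$, such that $\Gamma\le CL/(nh^q)$ and $|\beta|\le Ch^2$ for $h\le h_0$. The bound on $\Gamma$ does not use the smoothness of $m$.*

*Proof.* (i) Translation is continuous in $L_1$, so $f_h\to f$, $\bar f\to f$ and $r_h\to r$ in $L_1$. Since $V$ has a density, these limits also hold in probability at $V$. As $f(V)>0$ almost surely, we get $m_h(V)\to m(V)$, $f_h(V)/\bar f(V)\to1$ and $\lambda(V)\to\infty$ in probability. Bounded convergence gives the claim.

(ii) Fix a label of probability $P_l$. Within this proof, let $f$ be the conditional density given that label, $\Omega$ its box, and $r=mf$. This normalization changes neither $m_h$ nor $f_h/\bar f$.

The density $g$ has mean zero, so for some $\tau,\eta>0$ it gives mass at least $\eta$ to each of $[0,\tau]$ and $[-\tau,0]$. If $h\le h_0:=1/(2M\tau)$, every point of $\Omega$ is a corner of a cube of side $\tau h$ inside $\Omega$. Hence $f_h\ge\eta^2/M$ on $\Omega$. With $\delta=\eta^2/(2M^2)$, the probability in $\Gamma$ vanishes. Also $\lambda\ge nh^qP_l\eta^2/M$ on this class, so summing over the labels gives $\Gamma\le CL/(nh^q)$.

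For $\beta$, extend $m$ to an $M$-Lipschitz map on $\mathbb R^q$ by projecting onto $\Omega$. By (U2),
$$\|f(\cdot-u)-f\|_1+\|r(\cdot-u)-r\|_1\le C|u|, \tag{A.4}$$
since $\Omega$ and $\Omega+u$ differ by a set of volume at most $C|u|$. For $x\in\Omega$,
$$m_h(x)-m(x)=\int G(t)\,\frac{f(x-ht)}{f_h(x)}\,\{m(x-ht)-m(x)\}\,dt,$$
which has norm at most $Ch$. Consequently
$$\int f\,(\|m_h\|^2-\|m\|^2)=2\int\langle r,m_h-m\rangle+O(h^2).$$

By (A.4), $\|f(\cdot-ht)-f_h\|_1\le Ch(1+|t|)$. Also $f/f_h\le C$ on $\Omega$, and $\int|t|^2G(t)\,dt<\infty$. Replacing the ratio $f(x-ht)/f_h(x)$ by one therefore costs $O(h^2)$:
$$\int\langle r,m_h-m\rangle=\int G(t)\{Q(ht)-Q(0)\}\,dt+O(h^2),\qquad Q(u):=\int\langle r(x),m(x-u)\rangle\,dx.$$

The Lipschitz map $m$ has bounded partial derivatives almost everywhere, so $\partial_kQ(u)=-\int\langle r(x+u),\partial_km(x)\rangle\,dx$. By (A.4), $\nabla Q$ is $C$-Lipschitz. Thus $Q(ht)-Q(0)=ht\cdot\nabla Q(0)+O(h^2|t|^2)$, and the linear term integrates to zero by (C2). Averaging over the labels gives $|\beta|\le Ch^2$. ∎

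*Proof of Theorem 1.* Suppose $\sigma_0\ge\nu>0$ and $\epsilon\le1$. If $|T_i-\sigma_i|\le\nu\epsilon/4$ for $i=0,1$, then $T_0\ge3\nu/4$, and by (2.1),
$$|\widehat w-w|=\frac{|(T_1-\sigma_1)-(\sigma_1/\sigma_0)(T_0-\sigma_0)|}{T_0}<\epsilon.$$
Hence, whenever $|\beta|+\Gamma\le\nu\epsilon/8$ for both regressions, (A.3) gives
$$P(|\widehat w-w|>\epsilon)\le\min\big\{1,\,4e^{-n\nu^2\epsilon^2/(32c^2)}\big\}\le2e^{-n\nu^2\epsilon^2/(64c^2)}. \tag{A.5}$$

(i) A characteristic kernel has an injective feature map. By (C4), $X_j$ is not constant and $\mathbf Z_j$ is not a function of $X_j$. So each $\sigma_0=E\|\xi-m(V)\|^2$ is positive. Let $\nu$ be the least of these finitely many numbers. By Lemma 3(i), (A.5) applies for all large $n$.

(ii) Take $\nu=1/M$. Lemma 3(ii) and (C3) give
$$|\beta|+\Gamma\le C_1\big(h_*^2+L/\sqrt n\big).$$
For bandwidths above $h_0$ this is immediate, because the left side is bounded. Put $C_0=16MC_1$ and let $\epsilon\in[C_0h_*^2,1]$. If $\epsilon\ge C_0L/\sqrt n$, then (A.5) applies. Otherwise the asserted bound is at least one, provided $a\le C_0^{-2}\log2$.

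For the marginal utility with categorical $Y$, both regressions have $q=0$, so the term $h_*^2$ is absent. In that case $0\le T_1\le T_0$, so $|\widehat w-w|\le1$ and $\epsilon>1$ is covered too.

(iii) Only the three bounds with a factor $n$ and the range $\epsilon<C_0h_*^2$ remain. There $n\epsilon^2\le C\log(2n)$, so these bounds are at least one when $a_2,a_3,a_4\le1/C$. ∎

### A.2. Proof of Theorem 2

Take $\epsilon=\min(1,c_1,c_2)\,n^{-\gamma}$, which exceeds $C_0h_*^2$ for large $n$. By (C7), an active index can be missed only if its relevant utility is estimated with error greater than $\epsilon$. Apply Theorem 1(ii) and sum over the $s$ active indices. ∎

### A.3. Proof of Theorem 3

Take $\epsilon=\frac12\min(1,c_3,c_4)\,n^{-\tilde\gamma}$. By Theorem 1(ii), for some $b>0$ and all large $n$, the probability that one of the $2p$ errors exceeds $\epsilon$ is at most $4p\exp(-bn^{1-2\tilde\gamma-2\kappa})$. This is summable in $n$. By the Borel–Cantelli lemma, almost surely all errors are eventually at most $\epsilon$. Each estimated gap is then within $2\epsilon$ of its population value, and (C8) gives the result. ∎
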